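# Battery Capacity of Deferrable Demand with Auxiliary Storage and Mixed Load Classes

Claude

*Autonomous unpublished manuscript*

*Abstract*—A stream of deferrable loads can act as a battery, but volume must be traded against charge and discharge rate. We study this trade-off when the loads are assisted by a lossless storage device of limited volume and power. This includes tracking up to a prescribed energy error. Loads arrive as a deterministic continuum at constant rate, and scheduling is causal. For identical loads, we determine exactly which batteries can be emulated, for every size of the device. The answer consists of four explicit inequalities. For finitely many load classes, we derive necessary conditions that are exact at low rates. Without the device, they are also exact when the classes share a consumption window and the two rates are equal. In all cases they determine the capacity within a factor of 1.62.

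## I. INTRODUCTION

An electric vehicle that is parked for longer than it needs to charge can move its consumption in time. An aggregator of many such loads can offer this freedom to a system operator as a battery, with a guaranteed volume, charge rate and discharge rate. To do so, it must know which guarantees it can honor.

Madjidian, Roozbehani and Dahleh [1] showed that the three parameters cannot be maximized together. Let $c,\overline w,\underline w$ be the volume and the two rates, each divided by its individual limit. The main theorem of [1] states that a continuum of identical loads can emulate the battery only if

$$(\overline w+\underline w-c)^2\le 4\overline w\,\underline w\,(1-c)$$

whenever $\overline w,\underline w\in[1-c,1]$ and $\overline w+\underline w\ge c$. The same authors later proved that $c+\overline w\,\underline w\le1$ is sufficient, and that it is necessary if one of the three parameters equals one [2, Theorem 2]; see also [3].

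These results concern identical loads that track the requested power perfectly and without help. They do not say how much of the trade-off survives if a small error is tolerated, if a physical battery is available, or if the loads differ.

In this paper, we address these questions within the continuum model of [1]. Our main result, Theorem 2, is an exact description of the batteries that identical loads can emulate together with a lossless device of any volume and power rating. Two consequences illustrate it. If both rates are strictly below their individual limits, a device of fixed positive rating and small normalized volume $\varepsilon$ adds exactly $\sqrt{8\varepsilon\overline w\,\underline w}-\varepsilon$ to the attainable volume. Also, a sufficiently powerful device allows all three individual limits to be reached at once if and only if $\varepsilon\ge1/4$.

The necessary conditions behind this result hold for any finite mixture of load classes (Theorem 1). We show that they are exact in two heterogeneous regimes, and always tight within a factor of 1.62 (Theorem 3). We do not obtain the exact region for every mixture.

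*Related work*

Inequality (7) below extends the argument of [1, Lemma 2], which confronts a policy with two opposite futures. Our schedules are built from the equilibrium profiles of the mixed-slack policies in [2]. The new ingredients are the bounds (6) and (8), and the division of the request between the classes and the device.

Aggregate limits for heterogeneous deferrable loads were derived in [4]. When the power profile is known in advance, feasibility is described by cut conditions [5]–[7], and Lemma 1 is an inequality of that kind. Such conditions do not account for causality, which can matter when storage resources are combined [8]. Sufficient conditions for merging heterogeneous batteries are given in [9], [10], and Theorem 3(c) uses proportional sharing as in [9]. Gains from pooling complementary resources were demonstrated computationally in [11]. Here the largest possible gain is found in closed form, for identical loads and one device.

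*Notation*

We write $x_+=\max(x,0)$ and $[x]_a^b=\max(a,\min(x,b))$. Statements about derivatives hold almost everywhere.

## II. DEFERRABLE LOADS AND AUXILIARY STORAGE

There are $n$ load classes. Loads of class $i$ arrive as a continuum with constant density $\lambda_i>0$. Each needs energy $E_i$ within a window of length $T_i$ and has a finite power limit $\overline P_i$, where $0<E_i<\overline P_iT_i$. The consumption $p_{i,\tau}(t)$ of the load arriving at $\tau\in\mathbb R$ is jointly measurable in $(\tau,t)$, vanishes for $t\notin[\tau,\tau+T_i]$, and satisfies

$$0\le p_{i,\tau}(t)\le\overline P_i,\qquad \int p_{i,\tau}(t)\,dt=E_i.\tag{1}$$

Set

$$A_i=E_i/\overline P_i,\qquad B_i=T_i-A_i,\qquad \nu_i=\lambda_i\overline P_i,\qquad \nu=\sum_i\nu_i .$$

Thus $A_i$ is the charging time at full power, and $B_i$ is the time available for idling.

The *auxiliary device* has volume $S\in[0,\infty)$ and power rating $R\in[0,\infty]$. Its energy level $q$ is locally absolutely continuous, with $|q|\le S/2$ and $|\dot q|\le R$. The collection tracks a power adjustment $w$ if

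$$\sum_i\lambda_i\int p_{i,\tau}(t)\,d\tau+\dot q(t)=\sum_i\lambda_iE_i+w(t).\tag{2}$$

The model of [1] is the case $n=1$, $\lambda_1=1/T_1$, $S=R=0$.

Let $a_{i,\sigma}(t)$ be the energy received by the class-$i$ load of age $\sigma$, divided by $\overline P_i$. By (1), it lies between $(\sigma-B_i)_+$ and $\min(\sigma,A_i)$ for $\sigma\in[0,T_i]$. Class $i$ stores the energy $\nu_iy_i$, where

$$y_i(t)=\int_0^{T_i}a_{i,\sigma}(t)\,d\sigma-\frac{A_iT_i}2 .\tag{3}$$

We have $|y_i|\le A_iB_i/2$ and $\dot y_i=\overline P_i^{-1}\int p_{i,\tau}\,d\tau-A_i\in[-A_i,B_i]$.

## III. BATTERY EMULATION

Let $\phi=(C,\overline W,\underline W)$ have positive, finite entries. The battery $\mathbb B(\phi)$ is the set of measurable $w$ that vanish for $t<0$ and satisfy

$$-\underline W\le w(t)\le\overline W,\qquad |\chi(t)|\le C/2,\qquad\text{where }\chi(t)=\int_{-\infty}^t w .$$

A policy assigns load schedules and a trajectory $q$ to each $w$. It is *causal* if signals that agree up to time $t$ produce energy levels that agree up to time $t$. The battery is *realizable* if some causal policy satisfies (1), (2) and the device constraints for every $w\in\mathbb B(\phi)$. As in [1], the policy chooses the state at $t=0$.

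Equation (2) is equivalent to

$$\sum_i\nu_iy_i(t)+q(t)=\chi(t)+\kappa\tag{4}$$

for a constant $\kappa$. By causality, $\kappa$ does not depend on $w$. The individual limits on the volume and rates of the loads alone are

$$C_{\max}=\sum_i\nu_iA_iB_i,\qquad \overline W_{\max}=\sum_i\nu_iB_i,\qquad \underline W_{\max}=\sum_i\nu_iA_i .$$

*Remark 1 (Approximate tracking):* For $R=\infty$, the device need not be physical. The model then describes loads whose cumulative tracking error must stay in a fixed interval of length $S$.

## IV. BATTERY PARAMETER TRADE-OFFS

We first bound the capacity of an arbitrary mixture, and then identify cases in which the bounds are attained. All proofs are in the appendix. Define

$$M=\overline W\,\underline W,\quad V=\frac M\nu,\quad m_i=\min\Big(\frac{A_i}{\underline W},\frac{B_i}{\overline W}\Big),\quad \rho=\min\Big(1,\frac{R}{\max(\overline W,\underline W)}\Big).\tag{5}$$

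Here $\rho$ is the fraction of the requested power that the device can always carry. Note that $Mm_i^2\le A_iB_i$.

*Theorem 1:* Suppose that $\mathbb B(\phi)$ is realizable. For every $s\ge0$, with $g_i=\min(s,m_i)$,

$$C+2sM(1-\rho)\le\min(S,\rho C)+\sum_i\nu_i\min\big\{m_i(C+2sM),\;A_iB_i+M(2s-g_i)g_i\big\}.\tag{6}$$

For all $t_c,t_d\ge0$ with $\overline Wt_c+\underline Wt_d=C$,

$$C\le C_{\max}+S-\sum_i\nu_i(A_i-t_c)_+(B_i-t_d)_+.\tag{7}$$

If $V\le C_{\max}$, then also

$$C\le C_{\max}+S-\big(\sqrt V-\sqrt{2S}\big)_+^2.\tag{8}$$

▽

Let $s\to\infty$ in (6), and then take $s=(1-\rho)/\nu$ and use $(2s-g_i)g_i\le s^2$. This gives

$$\sum_i\nu_im_i\ge1-\rho,\qquad C\le C_{\max}+\min(S,\rho C)-(1-\rho)^2V.\tag{9}$$

The bound (6) comes from rapid oscillations of $w$ while the battery is nearly full or nearly empty. It holds even for policies that know $w$ in advance. A powerful device of any positive volume can absorb such oscillations, so (6) misses most of the trade-off when $\rho=1$. The bound (8) uses oscillations too large for the device. It also uses causality: at every moment of a discharge, the policy must be ready for an immediate return to full charge.

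For identical loads, there are no further obstructions.

*Theorem 2:* Let $n=1$ and set

$$c=\frac C{C_{\max}},\qquad \overline w=\frac{\overline W}{\overline W_{\max}},\qquad \underline w=\frac{\underline W}{\underline W_{\max}},\qquad \varepsilon=\frac S{C_{\max}},$$

$$J=\begin{cases}1-c/\max(\overline w,\underline w)&\text{if }c\le|\overline w-\underline w|,\\[2pt] (\overline w+\underline w-c)_+^2/(4\overline w\,\underline w)&\text{otherwise.}\end{cases}$$

Then $\mathbb B(\phi)$ is realizable if and only if

$$(1-\rho)\max(\overline w,\underline w)\le1,\tag{10a}$$

$$c+(1-\rho)^2\,\overline w\,\underline w\le1+\min(\varepsilon,\rho c),\tag{10b}$$

$$c+J\le1+\varepsilon,\tag{10c}$$

and, in case $\max(\overline w,\underline w)\le1$,

$$c+\big(\sqrt{\overline w\,\underline w}-\sqrt{2\varepsilon}\big)_+^2\le1+\varepsilon.\tag{10d}$$

Every realizable battery is realized by a policy whose state is a function of the current value of $\chi$. ▽

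*Remark 2 (Relation to previous work):* For $\varepsilon=0$, condition (10c) contains the main theorem of [1]. For $S=R=0$, condition (10b) is the inequality of [2]. Theorem 2 does not require $c,\overline w,\underline w\le1$, since the device may carry the collection beyond these limits.

*Corollary 1:* Let $n=1$, and fix $\overline w,\underline w\in(0,1)$ and $R>0$. For all sufficiently small $\varepsilon\ge0$, the largest realizable normalized volume is

$$1-\overline w\,\underline w+\sqrt{8\varepsilon\,\overline w\,\underline w}-\varepsilon .$$

▽

A small device is therefore worth many times its own volume. For example, let $\overline w=\underline w=1/2$ and $\rho\ge0.4$. By (10), a device with $\varepsilon=0.02$ raises the largest $c$ from $0.75$ to $0.93$. The reason is that the loads respond slowly only when they are nearly full or nearly empty. The policy empties the device into the loads before they become nearly full, and so saves it for the last part of the charge. It does the reverse before a deep discharge.

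*Corollary 2:* Let $n=1$. The battery $\mathbb B(C_{\max},\overline W_{\max},\underline W_{\max})$ is realizable if and only if $\varepsilon\ge1/4$ and $(1-\rho)^2\le\min(\varepsilon,\rho)$. In particular, $\varepsilon=1/4$ and $\rho=1/2$ suffice. ▽

We now return to several classes.

*Theorem 3:* Let $n$ be arbitrary.

(a) Suppose that $m_iC_{\max}\ge3(1+\rho)A_jB_j$ for all $i,j$, which holds whenever $\overline W$ and $\underline W$ are small enough. Then $\mathbb B(\phi)$ is realizable if and only if (8) and (9) hold.

(b) Suppose that $S=R=0$, all $T_i$ equal $T$, and $\overline W=\underline W=W$. Set $k_i=\min(A_i,B_i)$. Then $\mathbb B(\phi)$ is realizable if and only if $W\le\sum_i\nu_ik_i$ and

$$C\le\sum_{k_i>x}\nu_i(A_iB_i-x^2)+\sum_{k_i\le x}\nu_ik_i\min\big(C/W,\;|A_i-B_i|\big),\tag{11}$$

where $x$ is the smallest solution of $\sum_i\nu_i\min(x,k_i)=W$.

(c) If (6) holds for $s=0$, then $\mathbb B(\phi/\gamma)$ is realizable, where $\gamma=(1+\sqrt5)/2<1.62$. ▽

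*Remark 3 (Effect of heterogeneity):* The individual limits do not determine the capacity of a mixture. Take $\nu_1=\nu_2=1/2$ and $(A_i,B_i)=(1,3),(3,1)$, so that $C_{\max}=3$ and $\overline W_{\max}=\underline W_{\max}=2$. By (b), the realizable batteries with equal rates are those with $W\le1$ and $C\le3-W^2$. A single class with the same limits realizes all those with $C\le3-3W^2/4$.

## V. SUMMARY

We extended the battery trade-off of [1] to loads that are assisted by a storage device, allowed a tracking error, or drawn from several classes. For a continuum of identical loads and one lossless device, the capacity region is given exactly by (10). For mixtures, we found the region at low rates, and for unassisted loads with a common window and equal rates. Other mixtures are covered within a factor of 1.62. Their exact capacity remains open, and finite or random arrivals were not treated.

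## Appendix

We drop the class index when only one class is involved.

The problem has a *mirror symmetry*. Replace $p_\tau$ by $\overline P-p_\tau$ within each window, and $q$ by $-q$. This exchanges $A$ with $B$ and $\overline W$ with $\underline W$, and changes the signs of $y$, $w$ and $\kappa$. It preserves causality and the quantities in (5).

It is convenient to label a load by its earliest completion time $f=\tau+A$. Its *lag* is

$$\delta_f(t)=[t-\tau]_0^A-\frac1{\overline P}\int_{-\infty}^tp_\tau .$$

The function $\delta_f$ takes values in $[0,A]$, is 1-Lipschitz, and vanishes outside the window. It is nondecreasing before $f$ and nonincreasing after $f$. The total lag is

$$d(t)=\int\delta_f(t)\,df=\frac{AB}2-y(t).$$

Set $\Delta_\pm=(C_{\max}+S-C)/2\mp\kappa$. By (4), any policy that realizes $\mathbb B(\phi)$ satisfies

$$0\le\sum_i\nu_i\Big(\frac{A_iB_i}2\mp y_i(t)\Big)\le\Delta_\pm\quad\text{whenever }\chi(t)=\pm\frac C2.\tag{12}$$

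Three lemmas precede the proofs.

*Lemma 1:* For every schedule satisfying (1) and every $t_0$,

$$\int_{t_0}^\infty\big(\dot y(t)-(t-t_0)\big)_+dt+\int_{-\infty}^{t_0}\big(-\dot y(t)-(t_0-t)\big)_+dt\le d(t_0).$$

*Proof:* We have $\dot y=-\int\dot\delta_f\,df$. Let $t>t_0$. Loads with $f>t$ contribute at most zero, and those with $t_0<f\le t$ contribute at most $t-t_0$. The first integrand is thus bounded by the nonnegative quantity $-\int_{f\le t_0}\dot\delta_f(t)\,df$. Its integral over $t>t_0$ is $\int_{f\le t_0}\delta_f(t_0)\,df$. Likewise, the second integrand is bounded by $\int_{f>t_0}\dot\delta_f(t)\,df$, whose integral over $t<t_0$ is $\int_{f>t_0}\delta_f(t_0)\,df$. ∎

For the next lemma, set

$$D=A\overline W+B\underline W,\qquad \theta(z)=\min\Big\{m,\frac{(D/2-|z|)_+}M\Big\},\qquad Y(z)=\int_0^z\theta .$$

Direct integration shows that $Y$ maps $[-D/2,D/2]$ bijectively onto $[-AB/2,AB/2]$, and that

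$$\theta(z)=\min\Big\{m,\sqrt{(AB-2|Y(z)|)/M}\Big\}.\tag{13}$$

*Lemma 2:* (a) If $z(t)$ is Lipschitz with $-\underline W\le\dot z\le\overline W$, a class can be scheduled so that $y(t)=Y(z(t))$, with a state that depends only on $z(t)$.

(b) The class can maintain $y=F(\chi)$ for all $w\in\mathbb B(\phi)$, with a state that depends only on $\chi$, provided $F:[-C/2,C/2]\to[-AB/2,AB/2]$ is Lipschitz and

$$0\le F'\le\min\Big\{m,\sqrt{(AB-2|F|)/M}\Big\}.$$

*Proof:* (a) Take the profile of equal mixed slacks [2],

$$a_\sigma(t)=\left[\frac A2+\frac{\underline W(\sigma-T/2)+z(t)}{\overline W+\underline W}\right]_{(\sigma-B)_+}^{\min(\sigma,A)} .$$

Along $\sigma=t-\tau$, this is the median of three nondecreasing 1-Lipschitz functions, and it runs from $0$ to $A$. Hence (1) holds.

Substitute $b=\sigma-a$ in (3). Then $y+AB/2$ is the area of the part of $[0,A]\times[0,B]$ where $\overline W(a-A/2)-\underline W(b-B/2)\le z$. This area equals $AB/2$ at $z=0$. Its derivative in $z$ is $1/M$ times the overlap of two intervals of lengths $A\overline W$ and $B\underline W$ whose centers are $|z|$ apart. That derivative is $\theta(z)$.

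(b) The function $Y^{-1}\circ F$ is continuous and nondecreasing. On the interval where $|F|<AB/2$ it is locally Lipschitz, with derivative at most one by (13). It is constant on either side of that interval. Apply (a) to $z=Y^{-1}(F(\chi))$. ∎

The last lemma divides $\chi$ into a part $\eta(\chi)$ for the loads and a part for the device.

*Lemma 3:* Let $\beta>0$ satisfy $1-\rho\le\beta\le1+\rho$, and set

$$\psi(u)=\min\Big\{\beta,\sqrt{(C_{\max}-2|u|)/V}\Big\}.$$

Assume the second inequality in (9), and assume (8) if $\beta>1$. If $S<\rho C$, assume also one of the following:

1. $\int_0^{(C-S)/2}du/\psi(u)\le C/2$;
2. $\beta=1+\rho$ and $\beta^2V\le C_{\max}$.

Then there is an odd Lipschitz function $\eta:[-C/2,C/2]\to[-C_{\max}/2,C_{\max}/2]$ with

$$0\le\eta'\le\psi(\eta),\qquad |1-\eta'|\le\rho,\qquad |\chi-\eta(\chi)|\le S/2 .$$

In particular, $q=\chi-\eta(\chi)$ satisfies the device constraints.

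*Proof:* If $S\ge\rho C$, then (9) gives $C_{\max}-(1-\rho)C\ge(1-\rho)^2V$, and $\eta(\chi)=(1-\rho)\chi$ works.

Let $S<\rho C$. Put $u^*=(C-S)/2>0$ and $r=\sqrt{(C_{\max}-2u^*)/V}$. By (9), $r\ge1-\rho$, so $1-\rho\le\psi\le1+\rho$ on $[0,u^*]$. On this interval $1/\psi$ is nondecreasing and integrable, even if $r=0$. Therefore

$$X(u)=\frac C2-\int_u^{u^*}\frac1\psi=u+\frac S2-\int_u^{u^*}\Big(\frac1\psi-1\Big)$$

is increasing and convex. Below we substitute $v=\sqrt{(C_{\max}-2u)/V}$, for which $du=-Vv\,dv$.

We first show that $X(0)\ge0$. Under 1) this is the assumption. Under 2), the integrand $1/\psi-1$ is nonpositive where $v\ge1+\rho$. The remaining part of $[0,u^*]$, if there is one, contributes

$$V\int_r^{1+\rho}(1-v)\,dv=\frac V2\big((1-r)^2-\rho^2\big)\le0 .$$

Next, $X(u)-u\ge-S/2$. If $\beta\le1$, this holds because $X(u)-u$ is nondecreasing. If $\beta>1$, then

$$\int_0^{u^*}\Big(\frac1\psi-1\Big)_+\le\frac V2(1-r)_+^2\le S,$$

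where the last step uses (8).

Now let $Z(u)=\min\{X(u),\,uC/(C-S)\}$. This is an increasing bijection from $[0,u^*]$ to $[0,C/2]$, and $|Z(u)-u|\le S/2$. Let $\eta$ be the odd extension of $Z^{-1}$.

The function $X(u)-uC/(C-S)$ is convex, nonnegative at $0$, and zero at $u^*$. Let $u_0$ be its first zero. On $[u_0,u^*]$ it is nonpositive, so $Z=X$ and $\eta'=\psi(\eta)$ on the corresponding range. On $[0,u_0]$ it is nonnegative and nonincreasing, so there $\eta'=1-S/C\le\psi(\eta)$. In both cases $|1-\eta'|\le\rho$. ∎

### A. Proof of Theorem 1

For a signal with values in $\{\overline W,-\underline W\}$, let $\mathcal C$ and $\mathcal D$ be its sets of charging and discharging times.

*Proof of (6).* Fix $s\ge0$ and an integer $k\ge1$ with $sM/k\le C$. Bring $\chi$ to $-C/2$, and repeat the following four phases forever, always at full rate:

1. $k$ cycles, each charging and then discharging the energy $sM/k$;
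2. a charge to $C/2$;
3. $k$ cycles, each discharging and then charging the energy $sM/k$;
4. a discharge to $-C/2$.

Each period charges the energy $G=C+2sM$. For a bounded, locally absolutely continuous $F$, let $\Theta(F)$ be the upper limit of the average per period of $\int_{\mathcal C}\dot F$. Since $F$ is bounded, $-\int_{\mathcal D}\dot F$ gives the same value. By (4),

$$G\le\sum_i\nu_i\Theta(y_i)+\Theta(q).\tag{14}$$

A period contains charging time $G/\overline W$ and discharging time $G/\underline W$. As $-A\le\dot y\le B$, we get $\Theta(y)\le mG$.

For a second bound, fix a period and a time $t_0$ in its third phase. With integrals restricted to that phase, put

$$I=\int_{\mathcal C,\,t>t_0}\dot y-\int_{\mathcal D,\,t<t_0}\dot y .$$

Lemma 1 and the bounds on $\dot y$ give

$$I\le d(t_0)+\int_{\mathcal C,\,t>t_0}\min(t-t_0,B)\,dt+\int_{\mathcal D,\,t<t_0}\min(t_0-t,A)\,dt .$$

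The phase has length $s\Sigma$, where $\Sigma=\overline W+\underline W$. As $k\to\infty$, the sets $\mathcal C$ and $\mathcal D$ become equidistributed in it, with densities $\underline W/\Sigma$ and $\overline W/\Sigma$. If $m=B/\overline W$, place $t_0$ at distance $g\underline W$ from the start of the phase. In the limit, the two integrals then sum to at most

$$\frac{\underline W}\Sigma\Big(\frac{g^2\overline W^2}2+(s-g)\Sigma B\Big)+\frac{\overline W}\Sigma\cdot\frac{g^2\underline W^2}2=\frac M2(2s-g)g,$$

because $B=g\overline W$ when $s>g$. Otherwise $m=A/\underline W$, and placing $t_0$ at distance $g\overline W$ from the end gives the same bound. Thus

$$I\le\frac{AB}2-y(t_0)+\frac M2(2s-g)g+o(1),$$

where the error does not depend on the period or the schedule.

By mirror symmetry, the first phase contains a time $t_1$ for which the quantity $I'=\int_{\mathcal C,\,t<t_1}\dot y-\int_{\mathcal D,\,t>t_1}\dot y$, taken over that phase, obeys this bound with $+y(t_1)$ in place of $-y(t_0)$. Over the whole period, $\int_{\mathcal C}\dot y=y(t_0)-y(t_1)+I+I'$. Hence

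$$\Theta(y)\le AB+M(2s-g)g+o(1).$$

Suppose that $\rho<1$. Use $\mathcal C$ if $\overline W\ge\underline W$, and $\mathcal D$ otherwise. The full sweep contributes at most $\min(S,\rho C)$ to $\Theta(q)$, and the short cycles at most $2sM\rho$. Substituting in (14) and letting $k\to\infty$ proves (6).

If $\rho=1$, then $\Theta(q)\le S$ for $s=0$, which gives (6) for $s=0$. The other cases follow because the right side of (6) is nondecreasing in $s$.

*Proof of (7).* Bring $\chi$ to $C/2-\overline Wt_c$ at some time $t$. One continuation reaches $C/2$ at time $t+t_c$, and another reaches $-C/2$ at time $t+t_d$. By causality, both start from the same state.

Consider a class with $A'=A-t_c>0$ and $B'=B-t_d>0$, and a load of age $\sigma\le A'+B'$ at time $t$. After the first continuation, its lag is at least $\min(\sigma,A')-a_\sigma(t)$. After the second, it exceeds its lowest feasible level by at least $a_\sigma(t)-(\sigma-B')_+$. Integrated over all loads, these two nonnegative quantities give $AB/2-y$ and $AB/2+y$, respectively. Their sum is therefore at least

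$$\int_0^{A'+B'}\big(\min(\sigma,A')-(\sigma-B')_+\big)\,d\sigma=A'B'.$$

Sum over the classes, and apply (12) with $\Delta_++\Delta_-=C_{\max}+S-C$.

*Proof of (8).* Fix $H\in(0,C]$, and now set $t_d=H/\underline W$, $t_c=H/\overline W$ and $\Pi=t_c+t_d$. Bring $\chi$ to $C/2$ and move the time origin to that instant. The *main signal* then alternates forever between discharging for time $t_d$ and charging for time $t_c$, at full rate. Let $\Gamma_c(t)$ and $\Gamma_d(t)$ be its charging and discharging times in $[0,t]$.

For $f\ge A$, define along the main signal

$$h_f=\int_{\mathcal D}\dot\delta_f=-\int_{\mathcal C}\dot\delta_f .$$

Since $\dot\delta_f\in[0,1]$ before $f$ and $\dot\delta_f\in[-1,0]$ after $f$,

$$h_f\le\begin{cases}\delta_f(t)+\Gamma_d(f)-\Gamma_d(t),&0\le t\le f,\\ \delta_f(t)+\Gamma_c(t)-\Gamma_c(f),&t\ge f.\end{cases}\tag{15}$$

For each real $x>0$, let $t$ be the first time with $\Gamma_d(t)=xt_d$. *Branch* $x$ follows the main signal until $t$, charges at full rate until $\chi=C/2$, and is zero afterwards. It reaches $C/2$ at time $x\Pi$. Let $\delta_f^x$ be the lag in this branch at that time. By (12),

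$$\sum_i\nu_i\int\delta^x_{i,f}\,df\le\Delta_+ .\tag{16}$$

By causality, the branch leaves the main signal with lags $\delta_f(t)$. A lag cannot decrease before $f$ and is 1-Lipschitz, so

$$\delta_f^x\ge\delta_f(t)-\big(x\Pi-\max(t,f)\big)_+ .$$

Insert (15) and use $\Gamma_c(u)+\Gamma_d(u)=u$. Both for $t\le f$ and for $t\ge f$, this gives

$$\delta_f^x\ge\Lambda_f(x):=\Big(\min\big\{h_f-\Gamma_d(f)+xt_d,\;\;h_f+\Gamma_c(f)-xt_c\big\}\Big)_+ .$$

The graph of $\Lambda_f$ is a triangle with slopes $t_d$ and $-t_c$ and apex at $x=f/\Pi$. Its height is $(h_f-\xi(f))_+\le A$, where $\xi(f)=\Gamma_d(f)-ft_d/\Pi$. Its area is therefore

$$\frac{\Pi}{2t_ct_d}\big(h_f-\xi(f)\big)_+^2 .$$

The function $\xi$ is nonnegative and $\Pi$-periodic, with integral $t_ct_d/2$ over a period.

Fix an integer $K\ge\max_iT_i/\min(t_c,t_d)$. For an integer $N>2K$, let $\mathcal I=[K\Pi,(N-K)\Pi]$. For $f\in\mathcal I$, the triangle is supported in $[0,N]$ and the load's window lies in $[0,N\Pi]$. In (16), keep only these loads, replace $\delta^x_{i,f}$ by $\Lambda_{i,f}(x)$, and integrate over $x\in(0,N]$. The Cauchy–Schwarz inequality gives

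$$N\Delta_+\ge\frac\Pi{2t_ct_d}\sum_i\nu_i\int_{\mathcal I}(h_{i,f}-\xi)_+^2\,df\ge\frac{\big(\sum_i\nu_i\int_{\mathcal I}(h_{i,f}-\xi)\,df\big)_+^2}{2\nu t_ct_dN}.\tag{17}$$

By (4), each discharge phase of the main signal increases $\sum_i\nu_id_i$ by at least $H-S$. The loads with $f\notin\mathcal I$ whose windows meet $[0,N\Pi]$ have bounded measure, and each has a bounded contribution. Hence

$$\sum_i\nu_i\int_{\mathcal I}h_{i,f}\,df\ge N(H-S)-O(1).$$

Divide (17) by $N$, let $N\to\infty$, and use $\nu t_ct_d=H^2/V$. We obtain

$$2\Delta_+\ge V\Big(1-\frac SH-\frac H{2V}\Big)_+^2 .$$

By mirror symmetry, $2\Delta_-$ obeys the same bound. So does their average, $C_{\max}+S-C$.

If $0<\sqrt{2SV}\le C$, the choice $H=\sqrt{2SV}$ gives (8). If $S=0$, let $H\to0$. If $2S\ge V$, then (8) only says that $\Delta_++\Delta_-\ge0$. In the remaining case, $C<\sqrt{2SV}$ and $2S<V\le C_{\max}$, so

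$$C+\big(\sqrt V-\sqrt{2S}\big)^2<V-\sqrt{2S}\big(\sqrt V-\sqrt{2S}\big)\le C_{\max}.$$

∎

### B. Proof of Theorem 2

For one class,

$$\nu m=\frac1{\max(\overline w,\underline w)},\quad V=\overline w\,\underline w\,C_{\max},\quad A\overline W=\overline wC_{\max},\quad B\underline W=\underline wC_{\max}.$$

Thus (9) is (10a)–(10b), and (8) is (10d). The hypothesis $V\le C_{\max}$ holds when $\max(\overline w,\underline w)\le1$.

With $x=\overline Wt_c/C_{\max}\in[0,c]$, inequality (7) reads

$$c+\frac{(\overline w-x)_+(\underline w-c+x)_+}{\overline w\,\underline w}\le1+\varepsilon .$$

The choice $x=[(c+\overline w-\underline w)/2]_0^c$ gives (10c). This proves necessity.

For sufficiency, apply Lemma 3 with $\beta=\min(\nu m,1+\rho)$. By (10a), $\beta\ge1-\rho$. If $\beta>1$, then $\max(\overline w,\underline w)<1$, so (10d) supplies (8). It remains to check 1) or 2) when $S<\rho C$.

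If $\nu m\ge1+\rho$, then 2) holds, since $\beta^2V\le\nu Mm^2\le C_{\max}$.

Otherwise $\beta=\nu m$, and (13) gives $\psi(\nu Y(z))=\nu\theta(z)$. The integral in 1) then equals $Y^{-1}\big((C-S)/(2\nu)\big)$. Integrating $\theta$ gives

$$2Y(C/2)=\begin{cases}mC&\text{if }C\le|A\overline W-B\underline W|,\\ AB-(D-C)_+^2/(4M)&\text{otherwise.}\end{cases}$$

That is, $2\nu Y(C/2)=(1-J)C_{\max}$. Hence (10c) says that $C-S\le2\nu Y(C/2)$, which implies 1).

Lemma 3 now provides $\eta$. By Lemma 2(b), the loads can maintain $y=\eta(\chi)/\nu$. Together with $q=\chi-\eta(\chi)$, this gives (4) with $\kappa=0$. The state depends only on $\chi$, so the policy is causal. ∎

### C. Proof of Corollary 1 (and Corollary 2)

The value in Corollary 1 is the upper bound (10d) when $2\varepsilon\le\overline w\,\underline w$. Condition (10a) holds. By continuity, it suffices to show that (10b) and (10c) are strict at $\varepsilon=0$ and $c=1-\overline w\,\underline w$. For (10b), this follows from $\rho>0$. For (10c), note that $c>|\overline w-\underline w|$ and

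$$\overline w+\underline w-c=2\overline w\,\underline w-(1-\overline w)(1-\underline w)<2\overline w\,\underline w .$$

Hence $J<\overline w\,\underline w=1-c$.

For Corollary 2, set $c=\overline w=\underline w=1$. Then (10a) holds and (10b) is $(1-\rho)^2\le\min(\varepsilon,\rho)$. Condition (10c) is $\varepsilon\ge1/4$, which implies (10d). ∎

### D. Proof of Theorem 3

(a) Let $m_0=\min_im_i$. Since $C_{\max}\le\nu\max_jA_jB_j$, the hypothesis gives $\nu m_0\ge3(1+\rho)$. Therefore

$$C_{\max}\ge\nu Mm_0^2=(\nu m_0)^2V\ge(1+\rho)^2V .$$

In particular $V\le C_{\max}$, and necessity follows from Theorem 1.

Conversely, Lemma 3 applies with $\beta=1+\rho$ and provides $\eta$. We divide $u=\eta(\chi)$ among the classes. Set $L=Mm_0^2/4$, so that $L\le A_iB_i/4$, and set $u_1=(C_{\max}-\nu L)/2\ge3C_{\max}/8$. Let $y_i$ be the odd function of $u$ given by

$$y_i=\begin{cases}(A_iB_i-L)\,u/(2u_1),&0\le u\le u_1,\\ (A_iB_i-L)/2+(u-u_1)/\nu,&u_1\le u\le C_{\max}/2.\end{cases}$$

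Then $\sum_i\nu_iy_i=u$. On the first range $A_iB_i-2y_i\ge L$, so Lemma 2(b) allows the slope $m_0/2$. The actual slope is

$$\frac{dy_i}{d\chi}\le(1+\rho)\frac{4A_iB_i}{3C_{\max}}\le\frac49m_0 .$$

On the second range $A_iB_i-2y_i=(C_{\max}-2u)/\nu\le L$, so

$$\frac{dy_i}{d\chi}\le\frac{\psi(u)}\nu\le\sqrt{(A_iB_i-2y_i)/M}\le m_i .$$

Thus Lemma 2(b) applies to every class.

(b) Here $\rho=0$, $M=W^2$, $m_i=k_i/W$ and $D_i=TW$. The first inequality in (9) is $W\le\sum_i\nu_ik_i$. Put $s=x/W$, so that $\sum_i\nu_ig_i=1$. In (6), keep only the second term of the minimum when $k_i>x$, and subtract $2sM=2sM\sum_i\nu_ig_i$ from both sides. The result is (11).

For sufficiency, the right side of (11) is bounded and continuous in $C$. It is enough to realize the largest $C$ that satisfies (11), and equality holds for this $C$. We have $0<x\le\max_ik_i\le T/2$. Set $z_0=W(T/2-x)$.

The value $2z_0$ satisfies (11). Indeed, $A_iB_i-x^2\ge x(T-2x)$ for $k_i>x$, while $|A_i-B_i|\ge T-2x$ for $k_i\le x$. Hence $z_0\le C/2$.

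For classes with $k_i<x$, put $z_i=\min\{C/2,\,W(T/2-k_i)\}$. This number lies in $[z_0,C/2]$, so $z_i=\omega_iC/2+(1-\omega_i)z_0$ for some $\omega_i\in[0,1]$. For these classes $Y_i(z)=m_iz$ on $[-z_i,z_i]$. For classes with $k_i\ge x$, of which there is at least one, put $z_i=z_0$ and $\omega_i=0$. Equality in (11) now reads $\sum_i\nu_iY_i(z_i)=C/2$. Define

$$\Omega=\sum_{k_i<x}\nu_im_i\omega_i<1,\qquad \Psi(\zeta)=\sum_{k_i\ge x}\nu_iY_i(\zeta)+\sum_{k_i<x}\nu_im_i(1-\omega_i)\zeta .$$

Then $\Psi$ is odd and $\Psi(z_0)=(1-\Omega)C/2$. On $[-z_0,z_0]$ we have $\theta_i\ge g_i$, so $\Psi'\ge1-\Omega$. Consequently $\zeta(\chi)=\Psi^{-1}((1-\Omega)\chi)$ is a nondecreasing 1-Lipschitz map from $[-C/2,C/2]$ to $[-z_0,z_0]$.

Apply Lemma 2(a) to class $i$ with the input $\omega_i\chi+(1-\omega_i)\zeta(\chi)$, which stays in $[-z_i,z_i]$. The total stored energy is $\Omega\chi+\Psi(\zeta(\chi))=\chi$.

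(c) By (6) with $s=0$, there are nonnegative numbers $r_0\le\min(S/C,\rho)$ and $r_i\le\min(m_i,A_iB_i/C)$ with $r_0+\sum_i\nu_ir_i=1$. For signals in $\mathbb B(\phi/\gamma)$, set $q=r_0\chi$ and $y_i=r_i\chi$. The device constraints hold. Lemma 2(b), applied to $\phi/\gamma$, requires $r_i\le\gamma m_i$ and

$$\frac{r_iC}\gamma+\frac{Mr_i^2}{\gamma^2}\le A_iB_i .$$

The first requirement is clear. The second holds because $r_iC$ and $Mr_i^2$ are both at most $A_iB_i$, and $\gamma^{-1}+\gamma^{-2}=1$. ∎

## References

[1] D. Madjidian, M. Roozbehani, and M. A. Dahleh, "Battery capacity of deferrable energy demand," in *Proc. IEEE Conference on Decision and Control*, 2016. arXiv:1610.01973.

[2] D. Madjidian, M. Roozbehani, and M. A. Dahleh, "Emulating batteries with deferrable energy demand: Fundamental trade-offs and scheduling policies," in *Proc. American Control Conference*, 2017. arXiv:1611.03765.

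[3] D. Madjidian, M. Roozbehani, and M. A. Dahleh, "Energy storage from aggregate deferrable demand: Fundamental trade-offs and scheduling policies," *IEEE Transactions on Power Systems*, 2018.

[4] A. Nayyar, J. Taylor, A. Subramanian, K. Poolla, and P. Varaiya, "Aggregate flexibility of a collection of loads," in *Proc. IEEE Conference on Decision and Control*, 2013, pp. 5600–5607.

[5] W. A. Horn, "Some simple scheduling algorithms," *Naval Research Logistics Quarterly*, vol. 21, pp. 177–185, 1974.

[6] D. Angeli, Z. Dong, and G. Strbac, "On optimal coordinated dispatch for heterogeneous storage fleets with partial availability," arXiv:2203.08659, 2022.

[7] K. Mukhi, G. Loho, and A. Abate, "Exact characterization of aggregate flexibility via generalized polymatroids," arXiv:2503.23458, 2025.

[8] S. Li, A. Shetty, K. Poolla, and P. Varaiya, "Optimal resource procurement and the price of causality," arXiv:1906.02907, 2019.

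[9] H. Hao, B. Sanandaji, K. Poolla, and T. L. Vincent, "Aggregate flexibility of thermostatically controlled loads," *IEEE Transactions on Power Systems*, vol. 30, no. 1, pp. 189–198, 2015.

[10] M. Elsaadany and M. R. Almassalkhi, "Making aggregations reliable: Realizability guarantees for battery fleets with heterogeneous power and energy limits," arXiv:2606.01562, 2026.

[11] F. L. Müller, S. Woerner, and J. Lygeros, "Unlocking the potential of flexible energy resources to help balance the power grid," arXiv:1806.08237, 2018.
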